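# Impossibility results as the axioms of knowledge in asynchronous shared memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which formulas of the many-sorted epistemic logic 2CH hold at the end of every asynchronous shared-memory computation. Fix $n\ge2$ agents, a bound $t<n$ on crashes, and a set of deterministic object types that includes registers. The valid formulas are axiomatized over 2CH by a bound on the number of absent agents and by one scheme for each inputless task that $t$ or fewer agents cannot solve wait-free. The same axioms are complete for agents with perfect recall if and only if $t\le n-2$. Consequently, two sets of objects have the same logic exactly when they solve the same inputless tasks on at most $t$ agents. For registers, the logic of all protocols is finitely axiomatizable and PSPACE-complete when $t\le2$, and is not recursively enumerable when $t\ge3$.

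## 1 Introduction

Epistemic logic and distributed computability are both built on indistinguishability. Simplicial models [11] made the connection precise: the protocol complex used in an impossibility proof is also a model of knowledge. Goubault, Kniazev and Ledent [10] then introduced the logic 2CH, interpreted on chromatic hypergraphs. It has a separate sort of formulas for the local state of each agent, and it can say which agents are present in a world. Their completeness theorem concerns *all* chromatic hypergraphs.

The hypergraphs that motivate the logic, however, are produced by protocols. We ask which laws of knowledge hold on those, and how the laws depend on the shared objects and on the number of failures.

**Agents who arrive late.** Suppose that $a,b,c$ run a wait-free protocol using registers, and that $a$ finishes alone. As far as $a$ can tell, $b$ and $c$ may still wake up and run after it has left. They would then be executing a two-agent wait-free protocol, and no such protocol elects a leader. So, however their final states are interpreted as votes, $a$ cannot know that they will elect one of themselves.

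This is a law of knowledge, and 2CH can state it: agent formulas describe the votes, and world formulas say who took part. It is not derivable in 2CH. Every impossibility result for an inputless task on at most $t$ agents gives such a law for $t$-resilient systems.

**From laws to protocols.** Our main result, Theorem 17, is that there are no other laws. Every formula consistent with them holds in some execution of some protocol.

The difficult case is perfect recall. A formula prescribes ignorance as well as knowledge, while an agent that remembers every memory access tends to learn who else is running. We build a protocol in which an agent's history reveals nothing about the simulated world beyond its intended view. This requires two participants in every world, that is, $t\le n-2$. For $t=n-1$, perfect recall does create further laws (Proposition 18).

It follows that the logic and wait-free computability for inputless tasks on $t$ agents determine each other (Corollary 19). For registers, the logic of all protocols is decidable exactly when $t\le2$ (Theorem 21). The threshold is one higher than for $t$-resilient task solvability, which is already undecidable at $t=2$ [15].

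Throughout, formulas are evaluated when the participants have halted, and an absent agent is one that has taken no step. The language has no operators for time, common knowledge or distributed knowledge.

**Related work.** Fagin, Halpern and Vardi [7] characterized attainable states of knowledge in synchronous message-passing models. Complete logics are also known for broadcast systems [19], for knowledge and time [14], and for asynchronous announcements [2]. Hirai [17] treats sequential consistency in an intuitionistic epistemic logic. The logical obstructions of [11] compare a given protocol model with a given task. We know of no earlier axiomatization of the validities of all fault-tolerant shared-memory protocols.

Attiya, Oshman, Schiller and Travers [1] use epistemic logic to specify concurrent objects that do not leak information, and implement several of them. Our perfect-recall construction has a similar aim, for an arbitrary finite model satisfying the axioms, up to a given modal depth. It borrows the door of Lamport's fast mutual exclusion [18], Gafni's commit–adopt [8], and masked tables in the style of Yao [21]. Our undecidability result is a reduction from [9, 15].

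**Plan of the paper.** Section 2 defines the hypergraph of a system. Section 3 gives the axioms and identifies their finite models. Section 4 turns these models into protocols and proves completeness. Section 5 draws the consequences for computability. The complexity bound is proved in the appendix.

## 2 Asynchronous systems as chromatic hypergraphs

Fix a set $\mathcal A$ of $n\ge2$ agents and an integer $0\le t<n$.

### 2.1 Syntax

We use the language of [10], with countably infinitely many atoms of each sort. Agent formulas and world formulas are generated by
$$\varphi_a::=p_a\mid\neg\varphi_a\mid\varphi_a\wedge\varphi_a\mid\Diamond_a\Phi,\qquad \Phi::=p\mid\neg\Phi\mid\Phi\wedge\Phi\mid \mathsf E_a\varphi_a .$$
The dual modalities are $\mathsf K_a=\neg\Diamond_a\neg$ and $\mathsf A_a=\neg\mathsf E_a\neg$. The *depth* of a formula is the nesting depth of the operators $\Diamond_a$. We abbreviate
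$$\mathsf{alive}(a)=\mathsf E_a\top,\qquad \mathsf{only}_S=\bigwedge_{a\in S}\mathsf{alive}(a)\wedge\bigwedge_{a\notin S}\neg\mathsf{alive}(a).$$

### 2.2 Semantics

A (chromatic) *hypergraph* has a set of worlds and, for each agent, a set of views. A world $e$ has a nonempty set $S(e)$ of alive agents, and contains one view $e_a$ for each $a\in S(e)$. Every view belongs to some world. Distinct worlds may contain the same views.

A *model* adds a valuation of world atoms on worlds and of agent atoms on views. Then $e\models\mathsf E_a\varphi$ iff $a\in S(e)$ and $e_a\models\varphi$. A view $v$ of $a$ satisfies $\Diamond_a\Phi$ iff some world containing $v$ satisfies $\Phi$. A formula is *valid* on a hypergraph if it holds everywhere under every valuation.

An *object type* maps each state and operation to a response and a new state. Thus objects are deterministic, any agent may invoke any operation, and the effect does not depend on the invoker. Fix a set $\mathcal O$ of types that includes multi-writer read/write registers.

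**Definition 1.** An *$\mathcal O$-system* consists of objects with types in $\mathcal O$, each in a fixed but arbitrary initial state, and a deterministic program for each agent. A program has a finite nonempty set of initial states, called *inputs*, none of which is final. In a *step*, an agent in a non-final state applies one operation atomically and changes state according to the response.

An *execution* is a choice of one input per agent followed by a sequence of steps. Its *participants* are the agents that take a step. It is *complete* if it is finite, has a participant, and all participants have halted.

The system is *$t$-resilient* if it has no infinite execution in which at least $n-t$ agents each halt or take infinitely many steps. It has *perfect recall* if the state of each agent consists of its input and all the responses it has received.

**Definition 2.** The hypergraph of a $t$-resilient system has as worlds the complete executions with at least $n-t$ participants. The alive agents are the participants, and their views are their final states.

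### 2.3 Tasks and links

**Definition 3.** An (inputless) *task* on a nonempty set $B\subseteq\mathcal A$ is a set $T$ of tuples, each indexed by a nonempty subset of $B$. We write $V_b(T)$ for the set of values taken at $b$.

A *solution* is an $\mathcal O$-system for the agents of $B$, with one input per agent and no infinite execution, together with a decision for each final state. In every complete execution, the tuple of the participants' decisions must belong to $T$.

A *map* $h:T\to U$ between tasks on $B$ is a family of functions $h_b:V_b(T)\to V_b(U)$ sending each tuple of $T$ to a tuple of $U$. If $T$ is solvable and maps to $U$, then $U$ is solvable. By König's lemma, a solution has only finitely many executions.

**Definition 4.** Let $e$ be a world with $S(e)\ne\mathcal A$. A world $e'$ *extends* $e$ if $S(e')\supsetneq S(e)$ and $e'_a=e_a$ for all $a\in S(e)$. The *link* of $e$ is the task on $\mathcal A\setminus S(e)$ given by
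$$\mathrm{Lk}(e)=\{(e'_b)_{b\in S(e')\setminus S(e)} : e'\text{ extends }e\}.$$
A hypergraph is *extensible* (for $\mathcal O$ and $t$) if every world has at least $n-t$ alive agents and every link is solvable.

**Proposition 5.** *The hypergraph of a $t$-resilient $\mathcal O$-system is extensible.*

*Proof.* Start the agents outside $S(e)$ from the last configuration of $e$. They have no infinite execution, because at least $n-t$ agents have already halted. Each of their complete executions yields a world extending $e$. Taking final states as decisions solves $\mathrm{Lk}(e)$. ∎

### 2.4 Examples

**Example 6.** Let $n=3$ and $t=2$. Three hypergraphs with one view per agent are considered in [10]. The one with all seven nonempty subsets as worlds is extensible. So is the one whose only world is the triple. The one whose worlds are the three pairs has empty links, so it is not extensible for any $\mathcal O$.

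The election task is
$$\mathrm{Elect}_{b,c}=\{(b\mapsto b),\ (c\mapsto c),\ (b\mapsto b,c\mapsto b),\ (b\mapsto c,c\mapsto c)\}.$$
It is unsolvable with registers, since it would give two-agent consensus [20]. Add one fixed view of $a$ to each tuple, and add a world containing that view alone. The resulting hypergraph is extensible exactly when $\mathcal O$ solves the election task.

## 3 Axiomatics

The proof system of 2CH [10] has propositional logic in each sort and the necessitation and monotonicity rules. It also has two adjunction rules:
$$\vdash\Phi\to\mathsf A_a\psi\ \text{ iff }\ \vdash\Diamond_a\Phi\to\psi,\qquad \vdash\varphi\to\mathsf K_a\Psi\ \text{ iff }\ \vdash\mathsf E_a\varphi\to\Psi .$$
Its axioms are $\varphi\leftrightarrow\Diamond_a\mathsf E_a\varphi$ and $\bigvee_a\mathsf{alive}(a)$. They are valid on every hypergraph, and the rules preserve validity on each hypergraph. As shown in [10], $\mathsf K_a$ and $\mathsf A_a$ are normal modalities, and
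$$\vdash\mathsf E_a\varphi\to\mathsf A_a\varphi,\qquad \vdash\Phi\to\mathsf A_a\Diamond_a\Phi,\qquad \vdash\varphi\to\mathsf K_a\mathsf E_a\varphi. \tag{1}$$

The first new axiom is
$$\mathrm{Res}:\qquad\bigvee_{|S|\ge n-t}\mathsf{only}_S .$$

Next, let $T$ be a finite task on $B$, where $1\le|B|\le t$, and let $S=\mathcal A\setminus B$. Take any $c$-formulas $\sigma_c$ for $c\in S$, and any $b$-formulas $\tau_{b,v}$ for $b\in B$ and $v\in V_b(T)$. Put
$$\mathsf{same}=\bigwedge_{c\in S}\mathsf E_c\sigma_c,\qquad \mathsf{out}_{b,v}=\tau_{b,v}\wedge\bigwedge_{w\ne v}\neg\tau_{b,w},$$
$$\mathsf{legal}_T=\mathsf{only}_S\vee\bigvee_{f\in T}\Big(\mathsf{only}_{S\cup\operatorname{dom}f}\wedge\bigwedge_{b\in\operatorname{dom}f}\mathsf E_b\,\mathsf{out}_{b,f(b)}\Big).$$
The *impossibility scheme* of $T$ consists of the following formulas, for $a\in S$:
$$\mathrm{Imp}(T):\qquad \mathsf{only}_S\wedge\mathsf{same}\ \to\ \mathsf E_a\Diamond_a(\mathsf{same}\wedge\neg\mathsf{legal}_T).$$
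It says that when $B$ is absent, $a$ cannot know that $B$ would solve $T$, even conditionally on true facts about the views of those present.

**Definition 7.** A *basis* is a set $\mathcal U$ of unsolvable finite tasks on at most $t$ agents such that every unsolvable finite task on at most $t$ agents maps to a member of $\mathcal U$. The logic $\Lambda(\mathcal U)$ is 2CH with Res and the schemes $\mathrm{Imp}(U)$ for $U\in\mathcal U$.

All the unsolvable finite tasks on at most $t$ agents form a basis. From now on, fix any basis $\mathcal U$.

**Proposition 8.** *$\Lambda(\mathcal U)$ is sound for extensible hypergraphs.*

*Proof.* Res is clear. Suppose that an instance of $\mathrm{Imp}(U)$ fails at $e$. Every world extending $e$ contains $e_a$ and satisfies $\mathsf{same}$, so it satisfies $\mathsf{legal}_U$. Hence each $u\in V_b(\mathrm{Lk}(e))$ satisfies $\mathsf{out}_{b,v}$ for some $v$, necessarily unique. Sending $u$ to $v$ defines a map $\mathrm{Lk}(e)\to U$. So $U$ is solvable, a contradiction. ∎

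### 3.1 Playing with the axioms

Let $\mathrm{imp}_T$ be an instance of $\mathrm{Imp}(T)$ in which the $\sigma_c$ and $\tau_{b,v}$ are distinct atoms.

**Proposition 9.** *Let $T$ be a finite task on at most $t$ agents. If $T$ is unsolvable, then $\mathrm{imp}_T$ is valid on every extensible hypergraph. If $T$ is solvable, then $\mathrm{imp}_T$ fails on some $t$-resilient $\mathcal O$-system with perfect recall.*

*Proof.* The first claim was just proved. For the second, let the agents of $B$ run a solution while recording their responses. Let the other agents read an unused register and halt. Make each $\sigma_c$ true everywhere, and make $\tau_{b,v}$ true at the final states that decide $v$. Every world satisfying $\mathsf{same}$ then satisfies $\mathsf{legal}_T$. So $\mathrm{imp}_T$ fails in a world whose participants are $\mathcal A\setminus B$. ∎

### 3.2 Completeness for hypergraphs

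We adapt the usual finite canonical model. Given a world formula $\Phi$, let $\Gamma$ be the least set that contains $\Phi$ and the formula $\top$ of each agent sort, is closed under subformulas, and contains $\mathsf E_a\varphi$ whenever it contains an $a$-formula $\varphi$. This set is finite.

A *type* is a set $x$ of world formulas of $\Gamma$. Put
$$S(x)=\{a:\mathsf{alive}(a)\in x\},\qquad x_a=\{\varphi:\mathsf E_a\varphi\in x\}.$$
Let $\hat x$ be the conjunction of the members of $x$ and the negations of the other world formulas of $\Gamma$. Define $\hat x_a$ in the same way within sort $a$.

**Proposition 10.** *If $\Phi$ is $\Lambda(\mathcal U)$-consistent, it is satisfiable on an extensible hypergraph with at most $2^{|\Gamma|}$ worlds.*

*Proof.* Take as worlds the types $x$ with $\hat x$ consistent, with views $x_a$ for $a\in S(x)$. Interpret atoms by membership. By Res, $|S(x)|\ge n-t$. By (1) and normality,
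$$\vdash\hat x\to\mathsf A_a\hat x_a\wedge\mathsf E_a\hat x_a\qquad(a\in S(x)). \tag{2}$$
In particular, $\hat x_a$ is consistent. Also, if $\hat y\wedge\mathsf E_a\hat x_a$ is consistent, then $a\in S(y)$ and $y_a=x_a$.

We show by induction that truth agrees with membership for formulas of $\Gamma$. The Boolean cases follow from consistency. The case of $\mathsf E_a$ follows from the definition of $x_a$ and from $\vdash\mathsf E_a\varphi\to\mathsf{alive}(a)$.

Consider $\Diamond_a\Psi\in\Gamma$. If $\Psi\in y$ and $a\in S(y)$, then $\Diamond_a\Psi\in y_a$ by the second formula of (1). Conversely, suppose that $\Diamond_a\Psi\in x_a$. The third formula of (1) gives $\vdash\hat x_a\to\Diamond_a(\mathsf E_a\hat x_a\wedge\Psi)$. By necessitation, $\mathsf E_a\hat x_a\wedge\Psi$ is consistent, so it is consistent with some $\hat y$. Then $y_a=x_a$ and $\Psi\in y$. This completes the induction, and $\Phi$ holds at some world.

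It remains to solve the links. Suppose that $\mathrm{Lk}(x)$ is unsolvable, and choose a map $h:\mathrm{Lk}(x)\to U\in\mathcal U$. Instantiate $\mathrm{Imp}(U)$ with
$$\sigma_c=\hat x_c,\qquad \tau_{b,w}=\bigvee\{\hat v:h_b(v)=w\}.$$
By (2), $\hat x$ implies the premise. By necessitation, $\mathsf{same}\wedge\neg\mathsf{legal}_U$ is therefore consistent, and so it is consistent with some $\hat y$. Then $y$ contains all the views of $x$.

If $S(y)=S(x)$, then $\hat y$ implies the first disjunct of $\mathsf{legal}_U$. Otherwise $y$ extends $x$ and defines a tuple $f\in\mathrm{Lk}(x)$. Distinct views have contradictory descriptions, so by (2), $\hat y$ implies the disjunct indexed by $h(f)$. Both cases are contradictions. ∎

## 4 From hypergraphs to protocols

A protocol cannot always reproduce an extensible hypergraph exactly. For instance, a wait-free protocol has solo executions even if the hypergraph has no solo world. We will keep the unwanted executions beyond the reach of a given formula.

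### 4.1 Covers

**Definition 11.** Let $k\ge1$. A *$k$-cover* of $F$ by $H$ assigns a *grade* in $\mathbb N$ to each view of $H$. It also gives a partial map $\pi$ from the views and worlds of $H$ to those of $F$. Whenever $\pi(w)=e$, we require $S(w)=S(e)$ and $\pi(w_a)=e_a$ for all $a\in S(w)$. In addition:

- **(C1)** If $w$ contains a view of grade $\gamma\ge1$, then $\pi(w)$ is defined and all views of $w$ have grade at least $\gamma-1$.
- **(C2)** If $u$ has positive grade and $e$ contains $\pi(u)$, then $e=\pi(w)$ for some $w$ containing $u$.
- **(C3)** Every world of $F$ is $\pi(w)$ for some $w$ whose views all have grade at least $k$.

**Lemma 12.** *If $H$ $k$-covers $F$, every world formula of depth at most $k$ that is satisfiable on $F$ is satisfiable on $H$.*

*Proof.* Pull the valuation back along $\pi$, extending it arbitrarily. We claim that, where $\pi$ is defined, a view agrees with its image on formulas of depth at most its grade. Likewise, a world agrees with its image up to the least grade of its views.

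The proof is by induction on formulas, and only $\Diamond_a\Psi$ needs comment. In that case the view $u$ has grade $\gamma\ge1$, and $\Psi$ has depth at most $\gamma-1$. By (C1) and (C2), $\pi$ maps the worlds containing $u$ onto those containing $\pi(u)$, and the induction hypothesis applies to each of them. Now use (C3). ∎

### 4.2 Two subroutines

The registers introduced below are initially empty. To *raise* a register is to write $1$ in it.

**Entry.** Agent $a$ raises $\mathit{Rival}[b]$ for all $b\ne a$ and then reads $\mathit{Door}$. If $\mathit{Door}$ is raised, $a$ is a *client*. Otherwise $a$ is a *dealer*: it writes some data, raises $\mathit{Door}$, and reads $\mathit{Rival}[a]$. If this register is empty, $a$ is *successful*. If not, it halts with grade $0$.

**Lemma 13.** *If a complete execution has a successful dealer, all other participants are clients, and they read $\mathit{Door}$ after the data have been written.*

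*Proof.* When the dealer $d$ finds $\mathit{Rival}[d]$ empty, no other agent has reached its read of $\mathit{Door}$, which is already raised. ∎

**Grading.** To *count to $g\ge1$*, an agent writes $1,2,\dots,g$ in turn to $\mathit{Count}$. After writing each value smaller than $g$, it reads $\mathit{Stop}$ and halts if that register is raised. Its grade is the last value it wrote. To *interrupt*, an agent raises $\mathit{Stop}$ and then reads $\mathit{Count}$. Its grade is the value read, or $0$ if $\mathit{Count}$ is empty.

**Lemma 14.** *If at most one agent counts, the grades of the agents that count or interrupt differ by at most one.*

*Proof.* We may assume that someone interrupts. Let $\gamma$ be the value of $\mathit{Count}$ when $\mathit{Stop}$ is first raised. The counting agent writes at most once more, so all grades lie in $\{\gamma,\gamma+1\}$. ∎

Grades play the role of the levels of knowledge in coordinated attack [12].

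For the next two subsections, fix a finite nonempty extensible hypergraph $F$ and an integer $k\ge1$. Fix a solution $\Pi_e$ of each link $\mathrm{Lk}(e)$. Each agent will compute a grade and possibly a *result*. When the result is one of that agent's views in $F$, $\pi$ sends the agent's final state to it.

### 4.3 Agents that may forget

**Proposition 15.** *For every $t<n$, some $t$-resilient $\mathcal O$-system $k$-covers $F$.*

*Proof.* An input is a pair $(e,g)$, where $e$ is a world of $F$ and $1\le g\le k$. Each $\Pi_e$ has its own objects. Agent $a$ raises $\mathit{Flag}[a]$ and runs Entry, with its world $e$ as data.

A successful dealer $d$ reads the flags. If $d\in S(e)$ and all flags of $S(e)$ are raised, it takes result $e_d$ and counts to $g$. Otherwise it halts with grade $0$.

A client $b$ reads the data $e$. Its result is $e_b$ if $b\in S(e)$, and otherwise the decision it obtains by running $\Pi_e$. It then interrupts. On halting, every agent forgets everything except its grade and result. There is no infinite execution.

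Suppose that a world $w$ contains a positive grade. Then a successful dealer has counted, with some data $e$, and all of $S(e)$ participates. By Lemma 13, the remaining participants, if any, perform a complete execution of $\Pi_e$. So the results are the views of $e$, if $S(w)=S(e)$, or of a world extending $e$. Let $\pi(w)$ be that world. Lemma 14 gives (C1).

Given $e$ and $1\le\gamma\le k$, give some $d\in S(e)$ the input $(e,\gamma)$ and run it alone until it is successful. Let the other members of $S(e)$ raise their flags. Then let $d$ finish, and finally the others. This world maps to $e$, and each $a\in S(e)$ has final state $(\gamma,e_a)$. This proves (C2) and (C3). ∎

### 4.4 Agents with perfect recall

**Theorem 16.** *If $t\le n-2$, some $t$-resilient $\mathcal O$-system with perfect recall $k$-covers $F$.*

In the previous protocol, agents learn the world $e$, and they may see each other while running $\Pi_e$. We now let the dealer and the clients choose $e$ jointly, so that neither side knows it. We also provide a decoy copy of the objects. Whatever a client observes there could have been staged by the dealer, and conversely.

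*Proof.* We first describe the protocol and then verify (C1)–(C3).

**Instructions and plans.** The *workspace* is the disjoint union of the objects of all the $\Pi_e$, in their initial states. The system has two copies of it, $W_0$ and $W_1$. Let $\Omega$ be the finite set of workspace operations occurring in executions of the $\Pi_e$, and let $L$ bound the lengths of these executions.

An *instruction* is one of the following.

- A *list* of at most $L$ operations from $\Omega$. They are performed in order, whatever the responses, and the return value is $\mathsf{none}$.
- The program $\Pi_{e,b}$ of $b$ in $\Pi_e$, which returns its decision. It is aborted, returning $\mathsf{none}$, as soon as its sequence of responses is one that occurs in no execution of $\Pi_e$.

Every instruction performs at most $L$ operations, all in $\Omega$. A *plan* is a triple $(e,c,\iota)$ consisting of a world of $F$, an agent called the *actor*, and an instruction. Identify the finite set of plans with $\mathbb Z_M$.

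**The clients' protocol, before masking.** Encode the plans, the views of $F$, and two symbols $?$ and $\mathsf{no}$ as distinct nonzero elements of some $\mathbb Z_N$. The value $0$ means that nothing has been written. We write $[p]$ for the code of $p$.

The clients run two rounds of commit–adopt. In round $\rho$, client $b$ writes a message to $R_\rho[b]$ and reads the other cells of $R_\rho$. This gives a vector $y\in\mathbb Z_N^{\mathcal A}$, which includes its own message.

The first message is a candidate plan. The second message is $m(y)$, where $y$ is the first vector. Here $m(y)=[p]$ if $[p]$ is the only nonzero value in $y$ and $p$ is a plan, and $m(y)=[?]$ otherwise. After the second round, the client *adopts* $p$ if $p$ is the only plan in its vector. It *commits* to $p$ if $[p]$ is the only nonzero value there.

Of two clients, the one that writes later in a round sees the other's message. Hence at most one plan is sent in the second round. Moreover,
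$$\text{if some client commits to } p,\text{ then every client adopts }p. \tag{3}$$
Indeed, any other client either was seen by the committing client, and so sent $p$ itself, or sees that client's message.

Given a dealer $d$ and a bit $\varepsilon$, we define three functions of the second vector $y$. Write $(e,c,\iota)$ for the adopted plan, if there is one.

- $\mathrm{order}_b(y)$ is $(\Pi_{e,b},\varepsilon)$ if $b\notin S(e)$, and $(\iota,1-\varepsilon)$ if $b=c\in S(e)$. In all other cases it is $(\text{empty list},1-\varepsilon)$.
- $\mathrm{result}_b(y,o)$ is $e_b$ if $b\in S(e)$, and $o$ in all other cases.
- $\mathrm{report}(y)$ is $[e_d]$ if $y$ commits to the plan and $d\in S(e)\subseteq\{d\}\cup\{a:y(a)\ne0\}$. In all other cases it is $[\mathsf{no}]$.

Thus $W_\varepsilon$ is the real workspace and $W_{1-\varepsilon}$ is the decoy.

**The system.** An input consists of an *index* $i\in\mathbb Z_M$ and a *key*
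$$\kappa=(j,q_1,q_2,r,\varepsilon,\lambda),$$
where $j\in\mathbb Z_M$, $q_1,q_2\in\mathbb Z_N^{\mathcal A}$, $r\in\mathbb Z_N$, $\varepsilon$ is a bit, and $\lambda$ is a list instruction. A client uses only its index, and a dealer uses only its key.

Every agent starts with Entry. As its data, a dealer writes $q_\rho(a)$ to each cell $R_\rho[a]$ and fills the following tables, with one register per entry:
$$\begin{aligned}
T_1[b,i]&=[i+j]+q_1(b), & T_2[b,z]&=m(z-q_1)+q_2(b),\\
T_3[b,z]&=\mathrm{order}_b(z-q_2), & T_4[b,z,o]&=\big(\mathrm{result}_b(z-q_2,o),\ \mathrm{report}(z-q_2)+r\big).
\end{aligned}$$
The arguments range over all agents $b$, indices $i$, vectors $z$ and return values $o$.

A client $b$ with index $i$ proceeds as follows.

1. It reads $T_1[b,i]$, writes this value to $R_1[b]$, and reads the other cells of $R_1$, obtaining a vector $z_1$.
2. It reads $T_2[b,z_1]$, writes this value to $R_2[b]$, and reads the other cells of $R_2$, obtaining $z_2$.
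3. It reads $(\iota,\eta)=T_3[b,z_2]$ and performs $\iota$ on $W_\eta$, obtaining a return value $o$.
4. It reads $(v,s)=T_4[b,z_2,o]$, takes result $v$, and writes $s$ to a common register $\mathit{Mail}$.
5. It interrupts.

A successful dealer $d$ performs $\lambda$ on $W_{1-\varepsilon}$ and then reads $\mathit{Mail}$ once. If it finds $[v]+r$ for a view $v$ of $d$, it takes result $v$ and counts to $k$. Otherwise it halts with grade $0$.

All agents remember their inputs and all responses. When several dealers write, the data may be inconsistent, but they still have the expected form. Every agent takes a bounded number of steps, so the system is $t$-resilient.

**Condition (C1).** Let $w$ contain a positive grade. Then a successful dealer $d$ has counted. By Lemma 13, all other participants are clients using the data of $d$. Their vectors $z_\rho-q_\rho$ are therefore those of a run of the unmasked protocol.

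The client whose report $d$ read committed to a plan $(e,c,\iota)$. Here $d\in S(e)$, all of $S(e)$ participates, and the result of $d$ is $e_d$. By (3), every client adopts this plan. So each client $b\in S(e)$ has result $e_b$.

Only the participants outside $S(e)$ touch $W_\varepsilon$, and they run $\Pi_e$ there. Hence the results are the views of $e$, if $S(w)=S(e)$, or of a world extending $e$. Let $\pi(w)$ be that world. Lemma 14 gives (C1).

Note also that in such a world, only the dealer and the actor can touch the decoy.

**Staged executions and (C3).** Choose a plan $p=(e,c,\iota)$ with $c\in S(e)$, an agent $d\in S(e)\setminus\{c\}$, a key $\kappa$, and $1\le\gamma\le k$. Such agents exist for every $e$, because $|S(e)|\ge n-t\ge2$. Give $d$ the key $\kappa$, and give the other members of $S(e)$ the index $p-j$. The unused parts of the inputs may be chosen freely. Schedule the agents of $S(e)$ as follows.

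- First $d$ runs alone until it is successful.
- The others enter and perform both rounds. In each round, they all write before anyone reads the array.
- The clients perform their instructions and $d$ performs $\lambda$, in any chosen interleaving.
- The clients perform step 4. Then $d$ reads $\mathit{Mail}$ and counts until it has written $\gamma$.
- The clients interrupt, and then $d$ finishes.

In both rounds, every client's unmasked vector is the vector $y^*$ equal to $[p]$ on $S(e)\setminus\{d\}$ and to $0$ elsewhere. So all clients commit to $p$ and report $e_d$. The only workspace operations are those of $\iota$, performed by $c$, and those of $\lambda$, performed by $d$. Both act on the decoy.

This *staged execution* maps to $e$, and all its grades equal $\gamma$. Taking $\gamma=k$ gives (C3).

**Condition (C2) for a dealer.** Let $u$ be the view of a dealer $d$ in a world $w$, with grade $\gamma\ge1$ and result $v$. This view is determined by the input of $d$, the responses to $\lambda$, and the pair $(v,\gamma)$.

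Let $e$ be any world of $F$ containing $v$. Let $\iota$ be the list of operations that other agents applied to the decoy in $w$. They all come from the actor, so $\iota$ is an instruction. Choose $c\in S(e)\setminus\{d\}$.

Take the staged execution with plan $(e,c,\iota)$, grade $\gamma$, and the same input for $d$. Interleave $\iota$ and $\lambda$ as in $w$. The decoy receives the same sequence of operations, so $d$ gets the same responses. It then reads $[v]+r$ and reaches grade $\gamma$. Its view is $u$.

**Condition (C2) for a client.** Let $u$ be the view of a client $b$ in a world $w$, with grade $\gamma\ge1$ and result $v$. This view is determined by:

- the input of $b$, with index $i$;
- the vectors $z_1,z_2$;
- the order $(\iota,\eta)$ and the responses received on $W_\eta$;
- the pair $(v,s)$ and the grade $\gamma$.

If $b$ performed no workspace operation, let $\lambda$ be empty. Otherwise let $\lambda$ list the operations that other agents applied to $W_\eta$ in $w$. If $W_\eta$ was the real workspace, they belong to one execution of a solution. If it was the decoy, then $b$ was the actor and they are the dealer's list. In both cases $\lambda$ is a list instruction.

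Let $e$ be any world of $F$ containing $v$. Choose $d\in S(e)\setminus\{b\}$ and the plan $p=(e,b,\iota)$, which determine $y^*$. Give $d$ the key with list $\lambda$ and
$$j=p-i,\qquad q_1=z_1-y^*,\qquad q_2=z_2-y^*,\qquad r=s-[e_d],\qquad\varepsilon=1-\eta .$$
Take the staged execution with grade $\gamma$ and the same input for $b$.

By the choice of masks, $b$ obtains $z_1$ and $z_2$. It is the actor, so its order is $(\iota,1-\varepsilon)=(\iota,\eta)$. Interleave its operations with $\lambda$ as in $w$, so that it receives the same responses. It next reads $(e_b,[e_d]+r)=(v,s)$, and finally $\gamma$. Its view is $u$. ∎

### 4.5 Completeness

**Theorem 17.** *Let $n\ge2$ and $0\le t<n$. Let $\mathcal O$ be a set of deterministic object types including registers, and let $\mathcal U$ be a basis. For a world formula $\Phi$, the following are equivalent:*

1. *$\Phi$ is derivable in $\Lambda(\mathcal U)$;*
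2. *$\Phi$ is valid on all extensible hypergraphs;*
3. *$\Phi$ is valid on all $t$-resilient $\mathcal O$-systems.*

*If $t\le n-2$, they are also equivalent to:*

4. *$\Phi$ is valid on all $t$-resilient $\mathcal O$-systems with perfect recall.*

*Proof.* Propositions 8 and 5 give $1\Rightarrow2\Rightarrow3$, and $3\Rightarrow4$ is immediate. If $\Phi$ is not derivable, Proposition 10 gives a finite extensible hypergraph on which $\neg\Phi$ is satisfiable. Choose $k\ge1$ at least the depth of $\Phi$. Proposition 15 and Lemma 12 refute statement 3. When $t\le n-2$, Theorem 16 and Lemma 12 refute statement 4. ∎

The restriction in the last part is necessary.

**Proposition 18.** *If $t=n-1$, some formula is valid on all $t$-resilient $\mathcal O$-systems with perfect recall but is not derivable in $\Lambda(\mathcal U)$.*

*Proof.* Fix agents $a\ne b$. Write $\langle a\rangle=\mathsf E_a\Diamond_a$ and $\mathsf{solo}_b=\Diamond_b\,\mathsf{only}_{\{b\}}$. Consider
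$$\mathsf{only}_{\{a\}}\ \wedge\ \mathsf E_a\mathsf K_a\mathsf A_b\,\mathsf{solo}_b\ \wedge\ \langle a\rangle\langle b\rangle\langle a\rangle\mathsf E_b(\mathsf{solo}_b\wedge p_b)\ \to\ \langle a\rangle\mathsf E_b\,p_b .$$
Under perfect recall, a view satisfying $\mathsf{solo}_b$ is determined by the input it records. Suppose that the premise holds at $e$, and let $u$ satisfy $\mathsf{solo}_b\wedge p_b$. Repeat $e$, giving $b$ the input recorded in $u$, and then run $b$. The view of $a$ is unchanged, so the view of $b$ satisfies $\mathsf{solo}_b$. It therefore equals $u$, and the conclusion holds.

Now take the pairs of views $\{a_0,b_0\}$, $\{a_1,b_0\}$ and $\{a_1,b_1\}$. Complete each by one fixed view of every other agent, and take all nonempty subsets of these three sets as worlds. Every link is solvable with constant decisions. If $p_b$ holds only at $b_1$, the formula fails at $\{a_0\}$. By Proposition 8, it is not derivable. ∎

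## 5 Links to distributed computability

Let $\mathrm{Log}(\mathcal O,t)$ be the set of world formulas valid on all $t$-resilient $\mathcal O$-systems.

### 5.1 Equivalence with task solvability

**Corollary 19.** *$\mathrm{Log}(\mathcal O,t)\subseteq\mathrm{Log}(\mathcal O',t)$ if and only if every finite inputless task on at most $t$ agents that is solvable with $\mathcal O'$ is solvable with $\mathcal O$. Moreover, $\mathrm{Log}(\mathcal O,t)$ is Turing equivalent to the solvability problem for these tasks with $\mathcal O$.*

*Proof.* By Propositions 5 and 9, $T$ is unsolvable iff $\mathrm{imp}_T\in\mathrm{Log}(\mathcal O,t)$. This gives one direction of each claim. Conversely, by Theorem 17 and Proposition 10, a formula lies outside the logic iff it fails on a hypergraph of computably bounded size in which every world has at least $n-t$ agents and all links are solvable. This gives the other directions. ∎

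### 5.2 Read/write registers

In this subsection, $\mathcal O$ consists of registers only. The following connectivity criterion is classical (compare [3]).

**Lemma 20.** *A finite task on one agent is solvable iff it is nonempty. Regard a finite task $T$ on $\{b,c\}$ as a bipartite graph whose edges are its two-agent tuples. Then $T$ is solvable iff a path joins a one-agent tuple of $b$ to a one-agent tuple of $c$. If there is no such path, $T$ maps to $\mathrm{Elect}_{b,c}$.*

*Proof.* The first claim is clear. Suppose that there is a path, with edges $f_0,\dots,f_g$ listed from the end of $b$. If $g=0$, constant decisions suffice. Otherwise let $c$ count to $g$ and let $b$ interrupt. An agent of grade $\gamma$ decides its own endpoint of $f_\gamma$. An agent running alone thus decides its end of the path. When both run, they choose equal or consecutive edges by Lemma 14, so their decisions form one of those edges.

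If there is no path, send the vertices reachable from one-agent tuples of $b$ to the value $b$, and all other vertices to $c$. This is a map to $\mathrm{Elect}_{b,c}$, so $T$ is unsolvable. ∎

For three agents we use the following result [9, 15]. Take a finite two-dimensional complex $K$ with vertices $v_0,v_1,v_2$, joined by simple paths $P_{01},P_{12},P_{20}$. In the associated task, the participants must decide vertices spanning a simplex of $K$. Agent $i$ alone must decide $v_i$, and agents $i,j$ alone must span a simplex of $P_{ij}$. By the asynchronous computability theorem [16] and simplicial approximation, the task is solvable iff the loop $P_{01}P_{12}P_{20}$ is contractible. This property is undecidable.

**Theorem 21.** *Fix $n\ge2$ and $t<n$, and allow registers only.*

1. *If $t\le2$, then $\mathrm{Log}(\mathcal O,t)$ is PSPACE-complete. It is axiomatized over 2CH by finitely many schemes: Res, the schemes of the empty one-agent tasks if $t\ge1$, and the schemes $\mathrm{Imp}(\mathrm{Elect}_{b,c})$ if $t=2$.*
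2. *If $t\ge3$, then $\mathrm{Log}(\mathcal O,t)$ is not recursively enumerable.*

*For systems with perfect recall, statement 1 holds when also $t\le n-2$, and statement 2 holds without further restriction.*

*Proof.* By Lemma 20, the listed tasks form a basis, so Theorem 17 gives the axiomatization. The complexity bound is proved in Appendix A.

Solvability is recursively enumerable, because a solution can be taken finite and checked exhaustively. It is undecidable for three agents, so unsolvability is not recursively enumerable. For $t\ge3$, Propositions 5 and 9 reduce unsolvability to validity, with or without perfect recall. ∎

**Remark 22.** Statement 2 also holds for the class of inputless iterated immediate snapshot complexes. Here the worlds are the $r$-round executions with at least $n-t$ participants, and $r\ge1$ varies over the class.

Indeed, the worlds extending $e$ are the executions in which $S(e)$ goes first in every round, as in $e$. So $\mathrm{Lk}(e)$ is a copy of the $r$-round complex on the absent agents. That complex is a solvable task, and every solvable finite task on those agents receives a map from it for some $r$ [4, 16]. The hypergraphs are therefore extensible. If $T$ is solvable, we refute $\mathrm{imp}_T$ by making $\sigma_c$ true only at $e_c$ and interpreting the $\tau_{b,v}$ by such a map.

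## 6 Conclusion

In 2CH, the laws of knowledge of $t$-resilient shared memory are the consequences of the bound on absences and of the wait-free impossibility results for inputless tasks on $t$ agents. Perfect recall adds no law unless an agent can run alone. For registers, finitely many schemes suffice for the logic of all protocols up to two failures. From three failures on, no effective proof system is both sound and complete.

We have not axiomatized wait-free systems with perfect recall. With registers, their logic is not recursively enumerable for $n\ge4$, and we leave its decidability open for $n=2,3$.

Richer languages need new constructions. Common knowledge reaches the executions that our grades keep at a distance. Distributed knowledge [6] lets a dealer and a client combine their views and remove the masks.

## A Proofs

### A.1 Proof of the complexity bound in Theorem 21

By Theorem 17, it suffices to decide satisfiability on extensible hypergraphs.

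**Lower bound.** Satisfiability in $\mathsf{S5}_n$ is PSPACE-hard for $n\ge2$ [13]. Translate atoms as world atoms, keep the Boolean connectives, and put $(K_a\Psi)^*=\mathsf A_a\mathsf K_a(\mathsf{only}_{\mathcal A}\to\Psi^*)$.

Then $\Psi$ is satisfiable iff $\mathsf{only}_{\mathcal A}\wedge\Psi^*$ is satisfiable on an extensible hypergraph. In one direction, take the equivalence classes of a Kripke model as views. All agents are then alive everywhere, so there is no link to solve. In the other direction, keep only the worlds where all agents are alive.

**Upper bound.** We use a recursion on depth, as in the standard algorithms for modal logics [5]. Let $\Gamma$ be as in Section 3.2, and let $\Gamma^k$ consist of its formulas of depth at most $k$. A *$k$-type* is a set of world formulas of $\Gamma^k$. Let $X_k$ be the set of $k$-types realized in extensible models.

Call a $k$-type $x$ *coherent* if:

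- $|S(x)|\ge n-t$;
- $x$ and each $x_a$ with $a\in S(x)$ respect the Boolean connectives;
- $x_a$ is empty for $a\notin S(x)$.

The set $X_0$ consists of the coherent $0$-types. To realize one, take a single view per agent and one world for each set of agents containing $S(x)$.

A set $Y$ of realized types is a hypergraph with views $y_a$. Links only grow when worlds are added, so $Y$ has a largest extensible subset, denoted $\mathrm{core}(Y)$.

Let $k\ge1$, let $x$ be a coherent $k$-type, and let $a\in S(x)$. Define $Y_a$ to be the set of $y\in X_{k-1}$ such that:

- $a\in S(y)$ and $y_a=x_a\cap\Gamma^{k-1}$;
- whenever $\Psi\in y$ and $\Diamond_a\Psi\in\Gamma^k$, we have $\Diamond_a\Psi\in x_a$.

Put $Y_*=\bigcap_{a\in S(x)}Y_a$.

**Claim.** *$x\in X_k$ iff $x\cap\Gamma^{k-1}\in\mathrm{core}(Y_*)$ and, for each $a\in S(x)$ and $\Diamond_a\Psi\in x_a$, some member of $\mathrm{core}(Y_a)$ contains $\Psi$.*

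Suppose that $e$ realizes $x$ in an extensible model. The worlds containing $e_a$ form an extensible hypergraph, since every extension of such a world also contains $e_a$. Their $(k-1)$-types form a subset of $Y_a$. This subset is extensible, because the link of a world maps to the link of its type, and it contains the required witnesses. The same argument for the worlds containing all the views of $e$ gives the condition on $Y_*$.

Conversely, take an extensible model realizing all of $X_{k-1}$, for instance a disjoint union. For each view $y_b$ of a member of $X_{k-1}$, choose one view of the model realizing it. For each $a\in S(x)$, add a new view $u_a$ with the atoms prescribed by $x_a$. Then add two kinds of worlds:

- for each $a\in S(x)$ and $y\in\mathrm{core}(Y_a)$, a world containing $u_a$ and the chosen views for the other agents of $S(y)$;
- for each $y\in\mathrm{core}(Y_*)$, a world containing all the $u_a$ and the chosen views for the remaining agents of $S(y)$.

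In both cases, $y$ prescribes the world atoms. Each added family is a copy of a core, so the enlarged hypergraph is extensible.

A simultaneous induction on formulas shows three things. Old views and worlds keep their truth values on $\Gamma^{k-1}$. A world added for $y$ realizes $y$. The view $u_a$ realizes $x_a$.

Only the diamond cases need comment. If a new world of type $y$ supplies a witness for $\Diamond_b\Psi\in\Gamma^{k-1}$ at an old view, then $\Diamond_b\Psi\in y_b$ already, since $y$ is a realized type. At $u_a$, all worlds have types in $Y_a$, so no unwanted diamond holds. The wanted diamonds have witnesses by hypothesis. By coherence, the world added for $x\cap\Gamma^{k-1}\in\mathrm{core}(Y_*)$ realizes $x$. This proves the claim.

Finally, $y\in\mathrm{core}(Y)$ iff $y\in Y$ and either $S(y)=\mathcal A$ or its link within $\mathrm{core}(Y)$ is solvable. That link involves only types with more alive agents, so this recursion has at most three levels. By Lemma 20, solvability is a nonemptiness or reachability question on a graph whose vertices have polynomial-size descriptions. Savitch's algorithm decides it in polynomial space, using recursive calls to test the edges.

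The claim therefore decides membership in $X_k$ by a recursion of depth $O(k+1)$ with polynomial space at each level. To decide satisfiability of $\Phi$, enumerate the $k$-types containing $\Phi$, where $k$ is its depth. ∎
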